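\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bd}{\mathcal{B}^\star}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Reg}{\mathbf{R}}
\newcommand{\Algo}{\mathcal{A}}
\newcommand{\Amd}{\mathcal{A}_{\mathrm{MD}}}
\newcommand{\Flip}{\mathcal{F}_{\mathrm{Lip}}(\mathcal{X})}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nw}[1]{\left\lVert #1\right\rVert_{\mathcal{W}^\star}}
\newcommand{\nx}[1]{\left\lVert #1\right\rVert_{\mathcal{X}^\star}}
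\DeclareMathOperator*{\argmin}{argmin}

\title{On the Universality of Online Mirror Descent: A Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the universality theorem of Srebro, Sridharan and Tewari, in a stronger form: at every horizon, Mirror Descent with a suitable regularizer has regret at most three times the value of the game.
\end{abstract}

\section{Introduction}

Mirror Descent \cite{NY,BT} is a family of first-order methods, with one member for each convex regularizer. In online learning, the squared Euclidean norm gives Online Gradient Descent \cite{Zin} and the negative entropy gives Multiplicative Weights. Srebro, Sridharan and Tewari \cite{SST} proved that this family is \emph{universal}. Consider a convex learning problem whose constraint set and data domain are convex and symmetric, and let $\Val_n$ be its minimax average regret over $n$ rounds. Their theorem states that if $\Val_n\le Vn^{-1/q}$ for some $q\in[2,\infty)$ and all $n$, then for each $n>e^{q-1}$ there are a regularizer and a step size for which Mirror Descent has regret at most $6002\,V\log^2(n)\,n^{-1/q}$.

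In this paper we prove the bound $3\Val_n$ by an elementary argument. It holds for every $n$, in any dimension, and with no assumption on the value at other horizons.

We first observe that, for a fixed horizon, Mirror Descent needs its regularizer to be uniformly convex at only one scale (Section~\ref{sec:md}). We then consider the largest expected norm $U_k(\theta)$ of a $k$-step martingale started at $\theta$. Averaging $U_k$ over one more step gives at most $U_{k+1}$, and $U_n-U_0\le n\Val_n$ (Section~\ref{sec:mart}). It follows that the second differences of the mean of $U_0,\dots,U_{n-1}$ are bounded by a telescoping sum. The conjugate of this mean is our regularizer (Section~\ref{sec:constr}), and the theorem follows (Section~\ref{sec:opt}). Each of the three steps is a lemma of a few lines, proved from the definitions in the Appendix. Section~\ref{sec:ex}, which the theorem does not depend on, shows how to recover uniformly and strongly convex regularizers as well.

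The proof in \cite{SST} extends work of Sridharan and Tewari \cite{ST} and follows Pisier \cite{Pis}. Its hard part is to pass from martingales with bounded increments to a martingale type inequality for arbitrary increments. This takes a decomposition of the increments by size, a stopping time argument, a weak-type estimate obtained from independent copies, and an integration of tails. Gatmiry, Schneider and Jegelka \cite{GSJ} later removed the logarithmic loss for the rate $n^{-1/2}$ in finite dimension, by keeping the regularizer of \cite{SST} and sharpening the martingale estimate. Our proof never leaves bounded increments, so it needs no martingale type inequality.

Several ingredients are known. The lower bound on the value by random signs is from \cite{ST,RST}. Up to scaling, the $U_k$ are the conditional sequential Rademacher complexities that Rakhlin, Shamir and Sridharan \cite{RSS} use as time-varying potentials. Obtaining smoothness by joining two martingales at a new root, and then conjugating, is the method of \cite{Pis,SST}; see also \cite{FRS}. Convexity at a single scale is familiar in renorming theory, notably from Lancien \cite{Lan} and from Grelier and Raja \cite{GR}. Averaging iterates to get an almost invariant object is the classical device of the Markov--Kakutani theorem. What is new, to our knowledge, is the use of this averaging to turn the $U_k$ into one fixed regularizer, and the resulting bound.

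\section{The Online Convex Learning Game}\label{sec:game}

We work in the setting of \cite{SST}. Let $\B$ be a real vector space with dual $\Bd$. The constraint set $\W\subset\B$ and the data domain $\X\subset\Bd$ are nonempty, convex and centrally symmetric, and need not be related to each other. They define the seminorms\footnote{We take these to be finite, which loses nothing. If the value $\Val_n$ defined below is finite, an adversary who plays $\pm\x$ once and then $0$ shows that $\ip{\x}{\w}\le n\Val_n$ on $\X\times\W$. One may then replace $\B$ and $\Bd$ by the spans of $\W$ and $\X$.}
\[
\nw{\theta}=\sup_{\w\in\W}\ip{\theta}{\w},\qquad \nx{\w}=\sup_{\x\in\X}\ip{\x}{\w}.
\]
Let $\Flip$ be the class of convex functions on $\W$ that have a subgradient in $\X$ at every point. It contains the other cost classes considered in \cite{SST}. In round $t$, an algorithm $\Algo$ chooses $\w_t\in\W$ as a function of $f_1,\dots,f_{t-1}$ and is then shown the cost $f_t$. Its regret is
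\[
\Reg_n(\Algo,f_{1:n})=\frac1n\sum_{t=1}^n f_t(\w_t)-\inf_{\uu\in\W}\frac1n\sum_{t=1}^n f_t(\uu).
\]
The value of the game is defined through linear costs:
\[
\Val_n=\Val_n(\W,\X)=\inf_{\Algo}\ \sup_{\x_1,\dots,\x_n\in\X}\Reg_n\bigl(\Algo,\ip{\x_1}{\cdot},\dots,\ip{\x_n}{\cdot}\bigr).
\]
From now on $n\ge1$ is a horizon with $\Val_n<\infty$.

\section{Mirror Descent and Convexity at One Scale}\label{sec:md}

Given a convex $\Psi:\W\to\R$ and a step size $\eta>0$, the Mirror Descent algorithm $\Amd$ plays
\begin{equation}\label{eq:md}
\w_1\in\argmin_{\w\in\W}\Psi(\w),\qquad
\w_{t+1}\in\argmin_{\w\in\W}\ \Delta_t(\w)+\eta\ip{\x_t}{\w-\w_t}.
\end{equation}
Here $\x_t=\nabla f_t(\w_t)\in\X$, $\theta_t=\nabla\Psi(\w_t)$, and $\Delta_t(\w)=\Psi(\w)-\Psi(\w_t)-\ip{\theta_t}{\w-\w_t}$ is the Bregman divergence from $\w_t$. The first-order optimality conditions for \eqref{eq:md} are
\begin{equation}\label{eq:foc}
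\ip{\theta_1}{\uu-\w_1}\ge0,\qquad
\ip{\theta_{t+1}-\theta_t+\eta\x_t}{\uu-\w_{t+1}}\ge0\qquad\text{for all }\uu\in\W.
\end{equation}
If $\Psi$ is not differentiable, $\theta_t$ denotes any subgradient of $\Psi$ on $\W$ at $\w_t$ for which \eqref{eq:foc} holds. One always exists, since \eqref{eq:md} says that $0$ is a subgradient at $\w_1$ and that $\theta_t-\eta\x_t$ is a subgradient at $\w_{t+1}$. As in \cite{SST}, the notation presumes that the minima are attained. Two remarks at the end of the Appendix show that approximate minima suffice and that our regularizer can be smoothed.

We measure convexity by the midpoint gap
\[
G_\Psi(\w,\w')=\Psi(\w)+\Psi(\w')-2\Psi\!\left(\tfrac{\w+\w'}{2}\right).
\]

\begin{definition}
A convex function $\Psi:\W\to\R$ is \emph{uniformly convex at scale $\gamma\ge0$} if
\[
G_\Psi(\w,\w')\ge\nx{\w-\w'}-\gamma\qquad\text{for all }\w,\w'\in\W.
\]
\end{definition}

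For points at distance less than $\gamma$, this asks for nothing beyond convexity. Ignoring such distances costs Mirror Descent only $\gamma$ per round.

\begin{lemma}\label{lem:md}
Let $\Psi:\W\to[0,M]$ be uniformly convex at scale $\gamma$. Then Mirror Descent with $\Psi$ and $\eta=1$ satisfies, for all $f_1,\dots,f_n\in\Flip$,
\[
\Reg_n(\Amd,f_{1:n})\le\gamma+\frac Mn .
\]
\end{lemma}

It remains to find such a function with $\gamma$ and $M/n$ both of order $\Val_n$.

\section{Martingale Averages and Value}\label{sec:mart}

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. A \emph{tree of depth $k$} is a sequence of maps $\x_i:\{\pm1\}^{i-1}\to\X$, $1\le i\le k$, and we write $\x_i(\epsilon)$ for $\x_i(\epsilon_1,\dots,\epsilon_{i-1})$. For $\theta\in\Bd$ put
\[
U_k(\theta)=\sup_{\text{trees of depth }k}\ \E\nw{\theta+\sum_{i=1}^k\epsilon_i\x_i(\epsilon)},
\qquad\text{so that } U_0(\theta)=\nw{\theta}.
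\]
All expectations here are finite averages. We need two properties of these functions.

\begin{lemma}\label{lem:U}
For all $\theta\in\Bd$, $\x\in\X$ and $0\le k\le n$,
\begin{enumerate}
\item[(a)] $\nw{\theta}\le U_k(\theta)\le\nw{\theta}+n\Val_n$,
\item[(b)] $U_k(\theta+\x)+U_k(\theta-\x)\le 2U_{k+1}(\theta)$.
\end{enumerate}
\end{lemma}

\section{Convexity at One Scale and Martingale Averages}\label{sec:constr}

Part (b) would bound a second difference if the same function stood on both sides. Averaging over $k$ nearly arranges this, because shifting the index changes the average by only $(U_n-U_0)/n\le\Val_n$. We therefore define
\begin{equation}\label{eq:psi}
\Phi_n=\frac1n\sum_{k=0}^{n-1}U_k,\qquad
\Psi_n(\w)=\Phi_n(0)+\sup_{\theta\in\Bd}\bigl\{\ip{\theta}{\w}-\Phi_n(\theta)\bigr\}.
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\Psi_n$ maps $\W$ into $[0,n\Val_n]$ and is uniformly convex at scale $2\Val_n$.
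\end{lemma}

\section{Optimality of Mirror Descent}\label{sec:opt}

We can now put the pieces together.

\begin{theorem}\label{thm:main}
For every $n\ge1$ with $\Val_n(\W,\X)<\infty$, Mirror Descent with regularizer $\Psi_n$ and step size $\eta=1$ satisfies, for all $f_1,\dots,f_n\in\Flip$,
\[
\Reg_n(\Amd,f_{1:n})\le 3\,\Val_n(\W,\X).
\]
In particular, if $\Val_n(\W,\X)\le Vn^{-1/q}$, then the regret is at most $3Vn^{-1/q}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:psi}, we may apply Lemma~\ref{lem:md} with $\gamma=2\Val_n$ and $M=n\Val_n$.
\end{proof}

When $q\ge2$ and $n>e^{q-1}$ we have $\log n>1$, so Theorem~\ref{thm:main} contains the main theorem of \cite{SST}, with $3$ in place of $6002\log^2(n)$. In both theorems the regularizer is chosen for the horizon and stays fixed during play.

\section{Examples}\label{sec:ex}

We illustrate the construction in one dimension and then under two rate assumptions. Following \cite{SST}, call $\Psi$ \emph{$s$-uniformly convex} if for all $\w,\w'\in\W$ and $\alpha\in[0,1]$,
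\begin{equation}\label{eq:uc}
\alpha\Psi(\w)+(1-\alpha)\Psi(\w')-\Psi(\alpha\w+(1-\alpha)\w')\ge\tfrac{\alpha(1-\alpha)}{s}\nx{\w-\w'}^s .
\end{equation}

\paragraph{The interval}
Let $\W=\X=[-1,1]$. For convex $U$, the sum $U(\theta+x)+U(\theta-x)$ is largest at $|x|=1$, so by induction $U_k(\theta)=\E|\theta+\epsilon_1+\dots+\epsilon_k|$. Thus $\Phi_n$ and $\Psi_n$ are piecewise linear. In particular $\Psi_n$ need not satisfy \eqref{eq:uc} for any $s$.

\paragraph{Polynomial rates}
The regularizer built in \cite{SST} is $s$-uniformly convex for an exponent $s>q$. We can have this property too by summing over scales, as is customary in renorming theory \cite{Lan,GR}.

\begin{proposition}\label{prop:poly}
Let $V>0$ and $q\ge2$, and suppose that $\Val_m\le Vm^{-1/q}$ for all $m$. Then for every $s>q$ there is an $s$-uniformly convex $\Psi$ on $\W$ with $0\le\Psi\le(8V)^s/(s-q)$.
\end{proposition}

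With this $\Psi$, the regularizer $\Psi+\eta\Psi_n$ is also $s$-uniformly convex. Running it with step size $\eta$ is the same as running $\Psi_n+\Psi/\eta$ with step size $1$. Adding a convex function cannot decrease the midpoint gap, so Lemma~\ref{lem:md} bounds the regret by $3\Val_n+\sup_\W\Psi/(\eta n)$. For large $\eta$ this is at most $4Vn^{-1/q}$. So the logarithms can be removed even if one insists on an $s$-uniformly convex regularizer.

\paragraph{The square-root rate}
For the rate $n^{-1/2}$, a limit can be used in place of the sum. This recovers, with an explicit constant, the existence of an optimal strongly convex regularizer proved in \cite{GSJ}.

\begin{proposition}\label{prop:sqrt}
If $\rho=\liminf_{m\to\infty}\sqrt m\,\Val_m$ is finite, then there is a $2$-uniformly convex $\Psi$ on $\W$ with $0\le\Psi\le2\rho^2$.
\end{proposition}

\section{Conclusion and Discussion}

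Over $n$ rounds, distances below $\Val_n$ affect the regret only by a constant factor. A regularizer that ignores them can be read off from the $n$-round game by averaging, and this is enough for universality. Uniform convexity of power type concerns all scales at once. Here it is a consequence of the construction and plays no part in the proof.

Like the regularizer of \cite{SST}, the function $\Psi_n$ involves a supremum over trees, and we make no claim that it can be computed efficiently. We also do not know the best constant in Theorem~\ref{thm:main}. Finally, the proof relies on the symmetry of $\X$, which lets the adversary play random signs. It would be interesting to know whether a similar averaging works for data domains that are not symmetric.

\appendix
\begin{center}
{\large\bf Appendix}
\end{center}

\begin{proof}[Proof of Lemma~\ref{lem:md}]
This is the usual analysis \cite{BT} with an additive slack. The function $\Delta_t$ is nonnegative on $\W$, vanishes at $\w_t$, and differs from $\Psi$ by an affine function. Hence
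\begin{equation}\label{eq:stab}
\ip{\x_t}{\w_t-\w_{t+1}}-\gamma\le G_\Psi(\w_t,\w_{t+1})=G_{\Delta_t}(\w_t,\w_{t+1})\le\Delta_t(\w_{t+1}).
\end{equation}
For $\uu\in\W$, condition \eqref{eq:foc} and the definition of $\Delta_t$ give
\[
\ip{\x_t}{\w_{t+1}-\uu}\le\ip{\theta_{t+1}-\theta_t}{\uu-\w_{t+1}}=\Delta_t(\uu)-\Delta_{t+1}(\uu)-\Delta_t(\w_{t+1}).
\]
Adding the two displays, we get
\[
f_t(\w_t)-f_t(\uu)\le\ip{\x_t}{\w_t-\uu}\le\gamma+\Delta_t(\uu)-\Delta_{t+1}(\uu).
\]
Now sum over $t$. We have $\Delta_{n+1}(\uu)\ge0$, and $\Delta_1(\uu)\le\Psi(\uu)-\Psi(\w_1)\le M$ by \eqref{eq:foc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
(a) The zero tree gives the lower bound. For the upper bound, extend a tree of depth $k$ by zeros to depth $n$, and run any algorithm against the costs $f_t=\ip{-\epsilon_t\x_t(\epsilon)}{\cdot}$. Both $\w_t$ and $\x_t(\epsilon)$ are determined by $\epsilon_1,\dots,\epsilon_{t-1}$, so $\E f_t(\w_t)=0$. The expected regret is therefore $\frac1n\E\nw{\sum_i\epsilon_i\x_i(\epsilon)}$, whatever the algorithm, and so this quantity is at most $\Val_n$. The triangle inequality completes the proof.

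(b) Given two trees of depth $k$, form a tree of depth $k+1$ that starts with $\x$ and then follows the first tree if $\epsilon_1=1$ and the second if $\epsilon_1=-1$. Its expected norm from $\theta$ is the mean of that of the first tree from $\theta+\x$ and that of the second from $\theta-\x$. Take the supremum over both trees.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
As a supremum of affine functions, $\Psi_n$ is convex. Taking $\theta=0$ in \eqref{eq:psi} shows that $\Psi_n\ge0$. For $\w\in\W$, Lemma~\ref{lem:U}(a) gives $\ip{\theta}{\w}\le\nw{\theta}\le\Phi_n(\theta)$, and so $\Psi_n(\w)\le\Phi_n(0)\le n\Val_n$.

For $\theta\in\Bd$ and $\x\in\X$, parts (b) and (a) of Lemma~\ref{lem:U} give
\begin{equation}\label{eq:smooth}
\Phi_n(\theta+\x)+\Phi_n(\theta-\x)-2\Phi_n(\theta)\le\frac2n\sum_{k=0}^{n-1}\bigl(U_{k+1}(\theta)-U_k(\theta)\bigr)=\frac2n\bigl(U_n(\theta)-U_0(\theta)\bigr)\le2\Val_n .
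\end{equation}
Use $\theta+\x$ in the supremum defining $\Psi_n(\w)$ and $\theta-\x$ in the one defining $\Psi_n(\w')$. By \eqref{eq:smooth},
\[
\Psi_n(\w)+\Psi_n(\w')\ge2\Bigl(\Phi_n(0)+\ip{\theta}{\tfrac{\w+\w'}2}-\Phi_n(\theta)\Bigr)+\ip{\x}{\w-\w'}-2\Val_n .
\]
The supremum over $\theta$ and $\x$ yields $G_{\Psi_n}(\w,\w')\ge\nx{\w-\w'}-2\Val_n$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We turn to the two propositions of Section~\ref{sec:ex}. In both proofs, $\w,\w'\in\W$ and $r=\nx{\w-\w'}$.

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
For $j\ge1$ let $\gamma_j=2^{-j}V$ and $m_j=\lceil2^{jq}\rceil$, so that $\Val_{m_j}\le\gamma_j$. By Lemma~\ref{lem:psi}, $\Psi_{m_j}$ is uniformly convex at scale $2\gamma_j$ and takes values in $[0,2^{jq+1}\gamma_j]$. Since $s\ln2>1$, the convex function
\[
\Psi=\frac{8^s}{2s}\sum_{j\ge1}\gamma_j^{s-1}\Psi_{m_j}
\qquad\text{satisfies}\qquad
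0\le\Psi\le\frac{(8V)^s}{s\,(2^{s-q}-1)}\le\frac{(8V)^s}{s-q}.
\]
Lemma~\ref{lem:U}(a) gives $\nw{\x}\le U_1(0)\le\Val_1\le V$ for $\x\in\X$, so $r\le2V$. We may assume $r>0$ and choose $j\ge1$ with $4\gamma_j\le r<8\gamma_j$. The $j$th term alone gives
\[
G_\Psi(\w,\w')\ge\frac{8^s}{2s}\gamma_j^{s-1}(r-2\gamma_j)\ge\frac{(8\gamma_j)^s}{s}\ge\frac{r^s}{s}.
\]
The left side of \eqref{eq:uc} is concave in $\alpha$, vanishes at $0$ and $1$, and equals $G_\Psi(\w,\w')/2$ at $\alpha=1/2$. It is therefore at least $\min\{\alpha,1-\alpha\}\,G_\Psi(\w,\w')\ge\alpha(1-\alpha)r^s/s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
If some $\Val_m$ is zero, the pairing vanishes on $\X\times\W$ and $\Psi=0$ works. Otherwise fix $m$ and let $\gamma=2\Val_m>0$. We use the familiar quadratic growth of moduli of convexity (compare \cite[Proposition 3.5.1]{Zal}), which we derive directly. For an integer $N\ge1$ put $\z_i=\frac{\w+\w'}2+\frac{i}{2N}(\w-\w')$ for $|i|\le N$. Summing second differences,
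\[
G_{\Psi_m}(\w,\w')=\sum_{|i|<N}(N-|i|)\,G_{\Psi_m}(\z_{i-1},\z_{i+1})\ge N^2\Bigl(\frac rN-\gamma\Bigr)=Nr-N^2\gamma .
\]
The final bound also holds for $N=0$, by convexity. Taking $N$ to be an integer nearest to $r/(2\gamma)$ gives
\[
\gamma\,G_{\Psi_m}(\w,\w')\ge\frac{r^2}4-\Bigl(\frac r2-N\gamma\Bigr)^2\ge\frac{r^2-\gamma^2}{4}.
\]
Let $\Psi$ be the pointwise $\limsup$ of $2\Val_m\Psi_m$ along a sequence of horizons with $\sqrt m\,\Val_m\to\rho$. Then $\Psi$ is convex and $0\le\Psi\le2\rho^2$. Since $\gamma\to0$ and $\limsup$ is subadditive, $G_\Psi(\w,\w')\ge r^2/4$ for all $\w,\w'$. Hence $\alpha\mapsto\Psi(\alpha\w+(1-\alpha)\w')-\alpha^2r^2/2$ is midpoint convex on $[0,1]$. This gives \eqref{eq:uc} with $s=2$ for dyadic $\alpha$, and continuity on $(0,1)$ gives it for all $\alpha$.
\end{proof}

We close with the two remarks promised in Section~\ref{sec:md}.

\paragraph{Attainment of the minima}
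The function $\Psi_n$ is weakly lower semicontinuous. So the minima in \eqref{eq:md} are attained whenever $\W$ is weakly compact, for instance when it is closed and bounded in a reflexive space. For arbitrary $\W$, take $\theta_1=0$ and $\theta_{t+1}=\theta_t-\x_t$, and solve each problem in \eqref{eq:md} to accuracy $\delta>0$. Then \eqref{eq:foc} holds with equality and $\Delta_t\ge-\delta$ on $\W$. The proof of Lemma~\ref{lem:md} loses $2\delta$ in \eqref{eq:stab} and $\delta$ in dropping $\Delta_{n+1}(\uu)$. The regret is thus at most $3\Val_n+3\delta$, with no topological assumption.

\paragraph{Differentiability}
Let $\B$ be a Banach space whose dual norm $\|\cdot\|$ is strictly convex, such as Euclidean or Hilbert space, and let $\W$ and $\X$ be bounded. Add $\delta(\sqrt{1+\|\theta\|^2}-1)$ to $\Phi_n(\theta)$ before defining $\Psi_n$ in \eqref{eq:psi}. This term is nonnegative, zero at the origin and $\delta$-Lipschitz. The proof of Lemma~\ref{lem:psi} therefore goes through, with the bound in \eqref{eq:smooth}, and hence the regret bound, increased by at most $2\delta\sup_{\x\in\X}\|\x\|$. The new $\Psi_n$ is bounded on the open $\delta$-neighborhood of $\W$, so it is continuous there. The new $\Phi_n$ is strictly convex and weak$^*$ lower semicontinuous, so $\Psi_n$ has exactly one subgradient at each point of that neighborhood. It is thus G\^ateaux differentiable there, and \eqref{eq:md} can be run with ordinary gradients.

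\end{document}
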